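\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the semicontinuity bounds for the von Neumann entropy under partial majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov obtained upper bounds on $S(\rho)-S(\sigma)$ for a state $\rho$ that $m$-partially majorizes a nearby state $\sigma$ and has either finite rank or finite energy w.r.t.\ a Hamiltonian satisfying the Gibbs condition. We prove both bounds by integrating one elementary inequality for the function $s\mapsto\sum_i\min\{\lambda^\rho_i,s\}$. The only external tools are Ky Fan's maximum principle and the basic properties of Gibbs states.

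The optimality claims of the theorem are also proved, and an improvement of the bounds for $m\geq1$ is obtained as a by-product.
\end{abstract}

\tableofcontents

\section{Introduction}

Write $\lambda^\rho_1\geq\lambda^\rho_2\geq\dots$ for the eigenvalues of a quantum state $\rho$, repeated according to multiplicity. If the inequality
\begin{equation}\label{maj}
\sum_{i=1}^{k}\lambda^{\rho}_i\geq\sum_{i=1}^{k}\lambda^{\sigma}_i
\end{equation}
holds for every $k$, then $S(\rho)\leq S(\sigma)$, because the von Neumann entropy $S$ is Schur concave. If (\ref{maj}) is known only for $k\leq m$, one says that $\rho$ \emph{$m$-partially majorizes} $\sigma$, and the difference $S(\rho)-S(\sigma)$ may then be positive. Shirokov \cite[Theorem 1]{Sh} estimated it in terms of $m$, the distance between the states and the rank or the energy of $\rho$. For $m=0$ his theorem gives the optimal semicontinuity bounds of \cite{LCB} and \cite{BDJSH}, the first of which is a one-sided form of Audenaert's inequality \cite{Aud}.

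The proof in \cite{Sh} has four stages. Mirsky's inequality reduces the problem to probability distributions. An auxiliary distribution, defined by cases, is compared with the spectrum of $\sigma$ by Schur concavity. The commutative case of an entropy inequality from \cite{ABD} is applied to it. Finally, the resulting expression is maximized over the actual distance between the distributions. Under the energy constraint this last stage is taken from the proof of a Fano-type inequality in \cite{BDJSH}, where the maximum is located by a second derivative computation, a compactness argument and the uniqueness of the entropy maximizer.

Bounds of this type are also treated in \cite[Section 4.1]{AFW} by a version of the Alicki--Fannes--Winter technique motivated by \cite{ABD}. In \cite{PM} the first two stages are combined with the construction of an extremal state to give spectrum-dependent bounds for arbitrary Schur concave functions.

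In this article we give a proof that uses none of the four stages. We write the entropy as an integral of the function $s\mapsto\sum_i\min\{\lambda^\rho_i,s\}$ and estimate the difference of the two integrands by counting the eigenvalues of $\sigma$ that exceed $s$. One integration gives both branches of the rank-constrained bound. The energy-constrained bound follows from the same integral, with a partition function in place of the number of eigenvalues. No maximization over the distance is needed, since the estimate of the integrand is already monotone in it.

The closest earlier method is that of Berta, Lami and Tomamichel \cite{BLT}. They obtained Audenaert's inequality, and the function (\ref{Phi}) below, by piecewise estimates of the integrand in Frenkel's formula \cite{Fr} for the relative entropy. We borrow this strategy, but need only a scalar identity instead of Frenkel's formula. The description of majorization by truncated sums goes back to Hardy, Littlewood and P\'olya \cite{HLP}. What we add is the treatment of partial majorization (Lemma \ref{main-l}) and of the energy constraint (inequality (\ref{beta-b})). The examples showing optimality are those of \cite{Sh}, with two additions described in Remark \ref{ex-r}.

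\section{Preliminaries}

Let $\St(\HH)$ be the set of states on an infinite-dimensional separable Hilbert space $\HH$.\footnote{The upper bounds below hold in finite dimensions as well, by embedding. For the dimension needed in the examples see Remark \ref{ex-r}.} The entropy of a state is $S(\rho)=\sum_i\eta(\lambda^\rho_i)$, where $\eta(x)=-x\ln x$ and $\eta(0)=0$. We use the same letter $S$ for the Shannon entropy of a probability distribution, and put $h(x)=\eta(x)+\eta(1-x)$ and $[x]_+=\max\{x,0\}$.

\emph{Ky Fan's maximum principle} \cite{Fan} states that $\sum_{i\leq k}\lambda_i^\rho$ is the maximum of $\Tr P\rho$ over all projectors $P$ of rank $k$. Choosing $P$ optimal for $\sigma$ we get
\begin{equation}\label{KF1}
\sum_{i\leq k}(\lambda^\sigma_i-\lambda^\rho_i)\leq\Tr P(\sigma-\rho)\leq\tfrac12\|\rho-\sigma\|_1 .
\end{equation}

We consider Hamiltonians of the form
\begin{equation}\label{H}
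H=\sum_{i=1}^{+\infty}h_i|\tau_i\rangle\langle\tau_i|,\qquad 0\leq h_1\leq h_2\leq\dots,\qquad \sum_{i=1}^{+\infty}e^{-\beta h_i}<+\infty\quad\forall\beta>0,
\end{equation}
where $\{\tau_i\}$ is an orthonormal system. The last requirement is the \emph{Gibbs condition}. The operator $H$ is regarded as acting in the closed span of $\{\tau_i\}$. Thus $\Tr H\rho=\sum_ih_i\langle\tau_i|\rho|\tau_i\rangle$ if $\rho$ is supported by this subspace, and $\Tr H\rho=+\infty$ otherwise. In the first case Ky Fan's principle gives $\sum_{i>k}\lambda^\rho_i\leq\sum_{i>k}\langle\tau_i|\rho|\tau_i\rangle$ for all $k\geq0$. Multiplying by $h_{k+1}-h_k$ (with $h_0=0$) and summing over $k$ we obtain the well-known inequality
\begin{equation}\label{KF2}
\sum_{i=1}^{+\infty} h_i\lambda^\rho_i\leq\Tr H\rho .
\end{equation}

Let $F_H(E)\doteq\sup\{S(\rho)\,|\,\Tr H\rho\leq E\}$. We recall the standard facts about Gibbs states \cite{W}, \cite[Proposition 1]{EC}. For $E>h_1$ the equation
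\begin{equation}\label{beta}
\sum_ih_ie^{-\beta h_i}=E\sum_ie^{-\beta h_i}
\end{equation}
has a unique solution $\beta_H(E)>0$, which decreases with $E$. Put $Z_H(E)\doteq\sum_ie^{-\beta_H(E)h_i}$. The Gibbs state $e^{-\beta_H(E)H}/Z_H(E)$ has energy $E$ and entropy
\begin{equation}\label{F}
F_H(E)=\beta_H(E)E+\ln Z_H(E).
\end{equation}
In the boundary case $E=h_1=0$ one has $Z_H(0)\doteq\dim\ker H$ and $F_H(0)=\ln Z_H(0)$.

\section{The main result}

\subsection{Semicontinuity bounds}

For $m=0,1,2,\dots$ let $\St_m(\rho)$ be the set of states $\sigma$ satisfying (\ref{maj}) for all $k\leq m$. In particular, $\St_0(\rho)=\St(\HH)$. For an operator $H$ of the form (\ref{H}) put
$$
H_m\doteq\sum_{i\geq m+2}h_i|\tau_i\rangle\langle\tau_i|,\qquad H^0_m\doteq0|\tau_1\rangle\langle\tau_1|+\sum_{i\geq m+2}h_i|\tau_i\rangle\langle\tau_i|.
$$
Each of these operators acts in the closed span of the vectors displayed, so $H_m^0$ differs from $H_m$ by one additional level of zero energy. For $\varepsilon\leq1/(m+1)$ put
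$$
\Delta(m,\varepsilon)\doteq h(\varepsilon)-\frac{h((m+1)\varepsilon)}{m+1}.
$$
This quantity is nonnegative, since $h$ is concave and $h(0)=0$.

\begin{theorem}[Shirokov \cite{Sh}]\label{main}
Let $\rho\in\St(\HH)$, $\sigma\in\St_m(\rho)$ and $\frac12\|\rho-\sigma\|_1\leq\varepsilon\in[0,1]$.\smallskip

{\rm A)} If $\,m+1<d\doteq\rank\rho<+\infty$, then
\begin{equation}\label{A}
S(\rho)-S(\sigma)\leq
\begin{cases}
\varepsilon\ln(d-m-1)+h(\varepsilon)&\text{if }\ \varepsilon\leq1-1/(d-m),\\
\ln(d-m)&\text{if }\ \varepsilon\geq1-1/(d-m).
\end{cases}
\end{equation}
For $m=0$ equality is attained for all $d\geq2$ and $\varepsilon\in[0,1]$. For any $m$, $d>m+1$ and $\varepsilon\in(0,1/(m+1)]$ there are a state $\rho$ of rank $d$ and a state $\sigma\in\St_m(\rho)$ with $\frac12\|\rho-\sigma\|_1=\varepsilon$ and
\begin{equation}\label{A-opt}
S(\rho)-S(\sigma)=\varepsilon\ln(d-m-1)+h(\varepsilon)-\Delta(m,\varepsilon).
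\end{equation}

{\rm B)} Let $\Tr H\rho<+\infty$ for an operator $H$ of the form (\ref{H}). Put $E_m\doteq\Tr H\rho-\sum_{i=1}^{m+1}h_i\lambda^\rho_i$ and $a\doteq1-1/Z_{H^0_m}(E_m)$. Then
\begin{equation}\label{B}
S(\rho)-S(\sigma)\leq
\begin{cases}
\varepsilon F_{H_m}(E_m/\varepsilon)+h(\varepsilon)&\text{if }\ \varepsilon\leq a,\\
F_{H^0_m}(E_m)&\text{if }\ \varepsilon\geq a.
\end{cases}
\end{equation}
For $m=0$ equality is attained for all $E_0\geq0$ and $\varepsilon\in[0,1]$. For any $m$, $E_m>h_{m+2}$ and $\varepsilon\in(0,1/(m+1))$ there are a state $\rho$ with this value of $E_m$ and a state $\sigma\in\St_m(\rho)$ with $\frac12\|\rho-\sigma\|_1=\varepsilon$ and
\begin{equation}\label{B-opt}
S(\rho)-S(\sigma)=\varepsilon F_{H_m}(E_m/\varepsilon)+h(\varepsilon)-\Delta(m,\varepsilon).
\end{equation}
\end{theorem}

\begin{remark}
In both parts $S(\rho)$ is finite, while $S(\sigma)=+\infty$ is allowed. At $\varepsilon=0$ the first lines of (\ref{B}) and of (\ref{Phi}) below are understood as $0$.
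\end{remark}

\begin{proof}[Proof of inequalities (\ref{A}) and (\ref{B})]
From now on $n\doteq m+1$, $p_i\doteq\lambda_i^\rho$ and $q_i\doteq\lambda_i^\sigma$. For $s\in(0,1]$ put
$$
M_\rho(s)\doteq\sum_{i\geq1}\min\{p_i,s\},\quad M_\sigma(s)\doteq\sum_{i\geq1}\min\{q_i,s\},\quad T(s)\doteq\sum_{i>n}\min\{p_i,s\}.
$$
Since $\int_0^1\min\{x,s\}\frac{ds}{s}=x+\eta(x)$ for $x\in[0,1]$, monotone convergence gives $\int_0^1M_\rho(s)\frac{ds}{s}=1+S(\rho)$, and likewise for $\sigma$. So Lemma \ref{main-l} below implies
\begin{equation}\label{basic}
S(\rho)-S(\sigma)\leq\int_0^1\min\{T(s),\,\varepsilon,\,1-s\}\,\frac{ds}{s}.
\end{equation}
This settles the case $\varepsilon=0$, so let $\varepsilon>0$. For $z\geq0$ we have
\begin{equation}\label{Phi}
\Phi(z,\varepsilon)\doteq\int_0^1\min\{zs,\,\varepsilon,\,1-s\}\,\frac{ds}{s}=
\begin{cases}
\varepsilon\ln z+h(\varepsilon)&\text{if }\ \varepsilon\leq z/(1+z),\\
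\ln(1+z)&\text{if }\ \varepsilon\geq z/(1+z).
\end{cases}
\end{equation}
Indeed, in the first case split the integral at $\varepsilon/z$ and $1-\varepsilon$. The three parts are $\varepsilon$, $\,\varepsilon\ln\frac{z(1-\varepsilon)}{\varepsilon}$ and $-\ln(1-\varepsilon)-\varepsilon$. In the second case $\varepsilon$ can be dropped from the minimum, and splitting at $\frac1{1+z}$ gives the parts $\frac z{1+z}$ and $\ln(1+z)-\frac z{1+z}$.\smallskip

A) Here $T(s)\leq(d-n)s$. Hence $S(\rho)-S(\sigma)\leq\Phi(d-n,\varepsilon)$, which is (\ref{A}).\smallskip

B) By (\ref{KF2}) we have $\sum_{i>n}h_ip_i\leq E_m$. If $E_m=0$, it follows that $T(s)\leq s\dim\ker H_m$. This gives the bound $\Phi(\dim\ker H_m,\varepsilon)$, which is (\ref{B}) in this case. Assume that $E_m>0$.

For $\beta>0$ put $w_i\doteq e^{-\beta h_i}\leq1$ and $z(\beta)\doteq\sum_{i>n}w_i$. Then
$$
T(s)\leq z(\beta)s+\sum_{i>n}\delta_i(s),\quad\text{where}\quad\delta_i(s)\doteq\min\{p_i,s\}-\min\{p_i,w_is\}\geq0 .
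$$
Rescaling the variable in the second term of $\delta_i$, as in Frullani's integral, we get
$$
\int_0^1\delta_i(s)\,\frac{ds}{s}=\int_{w_i}^1\min\{p_i,s\}\,\frac{ds}{s}\leq\beta h_ip_i .
$$
The integrand $\min\{T(s),\varepsilon,1-s\}$ in (\ref{basic}) is at most $\min\{z(\beta)s,\varepsilon,1-s\}+\sum_{i>n}\delta_i(s)$. Therefore
\begin{equation}\label{beta-b}
S(\rho)-S(\sigma)\leq\beta E_m+\Phi(z(\beta),\varepsilon)\qquad\forall\beta>0 .
\end{equation}

It remains to choose $\beta$. Let $\beta_0\doteq\beta_{H_m^0}(E_m)$, so that $Z_{H^0_m}(E_m)=1+z(\beta_0)$ and $a=z(\beta_0)/(1+z(\beta_0))$. If $\varepsilon\geq a$, take $\beta=\beta_0$. By (\ref{Phi}) and (\ref{F}) the r.h.s.\ of (\ref{beta-b}) equals
$$
\beta_0E_m+\ln(1+z(\beta_0))=F_{H^0_m}(E_m).
$$

Now let $\varepsilon\leq a$. Equation (\ref{beta}) for $\beta_0$ reads
$$
\sum_{i>n}h_ie^{-\beta_0h_i}=E_m(1+z(\beta_0))=(E_m/a)\,z(\beta_0).
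$$
Thus $E_m/a>h_{n+1}$ and $\beta_0=\beta_{H_m}(E_m/a)$. Take $\beta=\beta_{H_m}(E_m/\varepsilon)\leq\beta_0$. Then $z(\beta)\geq z(\beta_0)$, whence $\varepsilon\leq a\leq z(\beta)/(1+z(\beta))$. By (\ref{Phi}) and (\ref{F}) the r.h.s.\ of (\ref{beta-b}) equals
\[
\beta E_m+\varepsilon\ln z(\beta)+h(\varepsilon)=\varepsilon F_{H_m}(E_m/\varepsilon)+h(\varepsilon).\qedhere
\]
\end{proof}

\begin{lemma}\label{main-l}
If $\sigma\in\St_m(\rho)$ and $\frac12\|\rho-\sigma\|_1\leq\varepsilon$, then for all $s\in(0,1]$
$$
M_\rho(s)-M_\sigma(s)\leq\min\{T(s),\,\varepsilon,\,[1-ns]_+\}.
$$
\end{lemma}

\begin{proof}
Let $k$ be the number of indices $i$ with $q_i>s$. Then $M_\sigma(s)=ks+\sum_{i>k}q_i$ and $M_\rho(s)\leq ks+\sum_{i>k}p_i$, so
$$
M_\rho(s)-M_\sigma(s)\leq\sum_{i\leq k}(q_i-p_i).
$$
If $k\leq m$, this sum is nonpositive by (\ref{maj}), and we are done. Let $k\geq n$. The sum is at most $\varepsilon$ by (\ref{KF1}). The other two estimates hold because $M_\sigma(s)\geq ns$, while $M_\rho(s)\leq ns+T(s)$ and $M_\rho(s)\leq1$.
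\end{proof}

\begin{remark}
The corresponding inequalities for the Shannon entropy \cite[Theorem 3]{Sh} are the case of states diagonal in $\{\tau_i\}$. To express a constraint of the form $\sum_{i\geq1}g_ix_{n+i}=E_m$ on a distribution $\{x_i\}$, take $H$ with the eigenvalues $0,\dots,0,g_1,g_2,\dots$ ($n$ zeros in front).
\end{remark}

\subsection{On the optimality of the bounds}

\begin{proof}[Proof of the remaining claims of Theorem \ref{main}]
For a probability distribution $u$ let $\omega(u)$ be the state diagonal in $\{\tau_i\}$ (any orthonormal sequence in part A) with the entries
$$
\tfrac1n\,(\underbrace{1,\dots,1}_{m},u_1,u_2,\dots).
$$
Its $m$ largest eigenvalues equal $1/n$. So for all $u$ and $v$
$$
\omega(v)\in\St_m(\omega(u)),\qquad\|\omega(u)-\omega(v)\|_1=\tfrac1n\|u-v\|_1,\qquad S(\omega(u))=\ln n+\tfrac1nS(u).
$$
Given $\varepsilon\in(0,1/n)$ and a distribution $\gamma$, put
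\begin{equation}\label{pair}
\rho=\omega(1-n\varepsilon,\,n\varepsilon\gamma_1,\,n\varepsilon\gamma_2,\dots),\qquad\sigma=\omega(1,0,0,\dots).
\end{equation}
Then $\frac12\|\rho-\sigma\|_1=\varepsilon$ and
$$
S(\rho)-S(\sigma)=\varepsilon S(\gamma)+h(n\varepsilon)/n=\varepsilon S(\gamma)+h(\varepsilon)-\Delta(m,\varepsilon).
$$

A) If $\varepsilon<1/n$, take $\gamma$ uniform on $k\doteq d-n$ points. Then $\rank\rho=d$ and (\ref{A-opt}) holds. If $\varepsilon=1/n$, take $\rho=\omega(u)$ and $\sigma=\omega(v)$, where $u$ is uniform on $k+1$ points and $v$ is a distribution on two other points with $S(v)=\ln(1+1/k)\leq\ln2$. Then $\rank\rho=d$, $\frac12\|\rho-\sigma\|_1=1/n$ and $S(\rho)-S(\sigma)=\frac1n\ln k$, which is (\ref{A-opt}).\smallskip

B) We use only that $\varepsilon\in(0,1/n)$ and $E_m/\varepsilon>h_{n+1}$. Let $\gamma$ be the spectrum of the Gibbs state of $H_m$ with energy $E_m/\varepsilon$, in non-increasing order. Then the pair (\ref{pair}) satisfies (\ref{B-opt}). The diagonal entries $r_i$ of $\rho$ satisfy $\sum_{i>n}h_ir_i=E_m$, and $r_i\leq\lambda_i^\rho$ for $i\leq n$. Hence
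$$
\Tr H\rho-\sum_{i\leq n}h_i\lambda_i^\rho\leq E_m .
$$
If this inequality is strict, rotate both states through an angle $\theta$ in the plane of $\tau_n$ and $\tau_j$, $j>n$. The spectra and the distance do not change, while $\Tr H\rho$ changes by $(r_n-r_j)(h_j-h_n)\sin^2\theta$. Since $r_n=1/n-\varepsilon>0$, the coefficient of $\sin^2\theta$ tends to $+\infty$ as $j\to+\infty$. So equality holds for suitable $j$ and $\theta$.\smallskip

Finally, let $m=0$, so that $\Delta=0$. The pairs just constructed attain (\ref{A}) for $0<\varepsilon\leq1-1/d$. If $E_0>0$, they attain (\ref{B}) for $0<\varepsilon\leq a$, because $a<1$ and $E_0/a>h_2$, as shown in Section 3.1. Beyond these thresholds the bounds are constant, so the pair at the threshold still attains them. For $\varepsilon=0$ take $\sigma=\rho$. If $E_0=0$, the r.h.s.\ of (\ref{B}) is $\Phi(k,\varepsilon)$ with $k=\dim\ker H_0$. For $k\geq1$ it is attained by the pair from part A with $d=k+1$, placed in $\ker H$. For $k=0$ it is attained by $\rho=\sigma=|\tau_1\rangle\langle\tau_1|$.
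\end{proof}

\begin{remark}\label{ex-r}
The pairs (\ref{pair}) are taken from \cite{Sh}. We added the pair for $\varepsilon=1/n$, where the state $\rho$ in (\ref{pair}) would have rank $d-1$. We also added the rotation, which restores the prescribed value of $E_m$ when the entries $r_i$ are not in non-increasing order. The examples in part A occupy $d$ dimensions if $\varepsilon<1/n$ and $d+2$ dimensions if $\varepsilon=1/n$. In general $d$ dimensions do not suffice at this endpoint: for $m=0$ the supports of $\rho$ and $\sigma$ must be orthogonal.
\end{remark}

\section{On an improvement of the semicontinuity bounds in Theorem \ref{main}}

In (\ref{basic}) we weakened the term $[1-ns]_+$ of Lemma \ref{main-l} to $1-s$. Keeping it, we obtain the following

\begin{corollary}
Under the assumptions of Theorem \ref{main}A,
\begin{equation}\label{A+}
S(\rho)-S(\sigma)\leq
\begin{cases}
\varepsilon\ln\frac{d-m-1}{m+1}+h(\varepsilon)&\text{if }\ \varepsilon\leq1-(m+1)/d,\\[2pt]
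\ln\frac{d}{m+1}&\text{if }\ \varepsilon\geq1-(m+1)/d.
\end{cases}
\end{equation}
Under the assumptions of Theorem \ref{main}B,
$$
S(\rho)-S(\sigma)\leq\beta E_m+\Phi\Big(\tfrac1{m+1}\sum_{i\geq m+2}e^{-\beta h_i},\,\varepsilon\Big)\qquad\forall\beta>0,
$$
where $\Phi$ is the function defined in (\ref{Phi}).
\end{corollary}

\begin{proof}
The substitution $t=ns$ gives $\int_0^1\min\{zs,\varepsilon,[1-ns]_+\}\frac{ds}{s}=\Phi(z/n,\varepsilon)$. So $\Phi(z,\varepsilon)$ may be replaced by $\Phi(z/n,\varepsilon)$ in the proofs of (\ref{A}) and (\ref{beta-b}). The proof of (\ref{beta-b}) does not use the assumption $E_m>0$.
\end{proof}

\begin{remark}
For $0<\varepsilon\leq\min\{1/n,\,1-n/d\}$ the r.h.s.\ of (\ref{A+}) exceeds the attained value (\ref{A-opt}) by $\eta(1-\varepsilon)-\eta(1-n\varepsilon)/n$. Since $x(1-x)\leq\eta(1-x)\leq x$ on $[0,1]$, this gap is at most $(m+1)\varepsilon^2$. The corresponding gap $\Delta(m,\varepsilon)$ for the bound (\ref{A}) is larger by $\varepsilon\ln(m+1)$.
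\end{remark}

\end{document}
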